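# Single-Sink Buy-at-Bulk with $d$ Traffic Classes: Indivisibility Costs $\Theta(\log d)$ for Concave Subadditive Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let an undirected graph with edge lengths and a sink $r$ be given, and let each node hold a vector of demands, one for each of $d\ge2$ traffic classes. Carrying a load vector $x$ costs $F(x)$ per unit length, where $F$ is nondecreasing, subadditive and concave in each coordinate. The *multiclass single-sink buy-at-bulk* (MSSBB) problem asks for a cheapest routing in which all the traffic of a node follows one path to $r$. Constant ratios are known for one class, and tree embeddings give $O(\log n)$ in general, where $n$ is the number of nodes. Given a value oracle for $F$, we obtain a randomized $O(\log d)$-approximation. The guarantee holds against the *divisible* optimum, which may split demands and route the classes separately, and against this benchmark it is tight. The result contains, up to constants, both the constant ratio for single-sink buy-at-bulk and the logarithmic ratio for monotone submodular edge costs. For any explicit list of cable types with class-dependent capacities, it gives an $O(\log^2 d)$-approximation without an oracle.

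## 1 Introduction

We are given an undirected graph on a set $V$ of $n$ nodes, nonnegative edge lengths $c_e$, and a sink $r$. Each node $v\ne r$ has a demand vector $w_v\in\mathbb Z_+^d$, whose entry $w_v^j$ is the amount of class $j$ that it must send to $r$. We take $d\ge2$, adding an unused class if necessary. An edge $e$ with load $x_e\in\mathbb R_+^d$ costs $c_eF(x_e)$. We call $F:\mathbb R_+^d\to\mathbb R_+$ *admissible* if

- $F(0)=0$ and $F$ is nondecreasing,
- $F(x+x')\le F(x)+F(x')$ for all $x,x'$, and
- $F$ is concave in each coordinate when the others are fixed.

Fixed charges, that is, jumps at zero, are allowed. In the MSSBB problem, $F$ is admissible and each node sends its whole vector along a single path. In a *divisible* solution, each $w_v^j$ may be split among any number of paths, separately for each class. For a single class, the admissible functions are the usual concave costs of single-sink buy-at-bulk (SSBB).

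Several classes arise when a customer buys several services over one route. A cable may have different capacities for different services, and may be unable to carry some of them. The cost of installing such cables is within a factor 2 of an admissible function. Coverage costs, where an edge pays once for each distinct packet it carries, are also admissible. So are monotone submodular costs whose terminals fall into $d$ interchangeable types.

The study of SSBB began with Salman, Cheriyan, Ravi and Subramanian [20]. Guha, Meyerson and Munagala [10] found the first constant ratio, and Talwar [21] reduced it to 216. Gupta, Kumar and Roughgarden [11] obtained 72.8 for divisible demands. Jothi and Raghavachari [15], whose paper is our starting point, showed how to keep each demand on one path within that framework, with ratio 145.6. Grandoni and Rothvoß [9] later obtained 20.41 for divisible and 40.82 for indivisible demands. With one class, then, indivisibility costs only a constant factor.

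Less is known for several classes. Tree embeddings [2, 6] give ratio $O(\log n)$, as Hayrapetyan, Swamy and Tardos [13] observed for submodular costs. We know of no better published bound for admissible costs in general. For coverage costs with $d$ packets and *laminar* demand sets, Barman and Chawla [3] obtained $O(\log d)$. Barman, Chawla and Umboh [4] improved this to 2 and asked about more general, non-laminar sets. Guruganesh et al. [12] studied the maximum load over several scenarios. That cost is not concave in each coordinate, and our results do not cover it.

In this paper we prove that, for every admissible $F$, a single-path routing of expected cost $O(\log d)$ times the divisible optimum can be found in polynomial time with a value oracle (Theorem 2). The ratio does not depend on the network, the demands or the number of cable types. In particular, the bound of [3] holds without laminarity. Corollaries 1 and 2 treat cables and submodular costs. Theorem 3 shows that the gap between the indivisible and divisible optima can be $\Omega(\log d)$. Tightness refers to this gap: we do not prove a matching hardness result in the oracle model. Our constants are large and do not compete with [9] for one class.

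The proof has two parts. We first show that an admissible cost is, in effect, a sum of linear "rents" and of layers whose nonzero values vary by a factor of only $d^{O(1)}$. We then route so that a distance scale costs something only where the cost of a ball grows with its radius. Each layer pays for $O(\log d)$ doublings.

Several ingredients are borrowed. Working at the levels where prices drop geometrically follows [7, 10]. Charging to local growth comes from [6], and adapting a random partition to that growth from [1]. We cluster by exponential shifts [19], whose analysis across scales is studied in [16]. Our nets are in the style of [18], and are paid for by moats [8]. Gathering demand along a tour is suggested by the redistribution lemmas of [11, 15].

## 2 Preliminaries

Logarithms are to base 2, and ties are broken by a fixed order. Numbers are given in binary, and the oracle returns rationals of polynomial size. We contract edges of length zero and pass to the metric completion, with distances $c(u,v)$. This does not increase the divisible optimum. Put $X=V\setminus\{r\}$. For $S\subseteq X$, let $w(S)=\sum_{v\in S}w_v$, and let $\delta(S)$ be the set of edges leaving $S$.

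A *link* is a copy of an edge of the completion. It suffices to give each node a walk to $r$ along links, paying $c(\lambda)F(w(Q))$ for a link $\lambda$ used by the node set $Q$. Indeed, expanding links into shortest paths and erasing loops does not raise the cost, by monotonicity and subadditivity.

Regard each edge $e$ as a segment of length $c_e$, and let $\Gamma$ be the resulting metric space. For edge weights $y\ge0$, let $\mu_y$ be the measure on $\Gamma$ with density $y(e)$ on $e$. Its total mass is $c(y)=\sum_ec_ey(e)$. Write $S^t=\{u\in V:c(u,S)\le t\}$. The following is the standard moat argument.

**Lemma 1 (Moat Lemma).** *For nonempty $N\subseteq V$ and $t>0$, let $n(t)=\sum_ey(e)\,|\{p\in e:c(p,N)=t\}|$. Then, for $0<\eta\le\infty$,*
$$\int_0^\eta n(t)\,dt=\mu_y\{p:c(p,N)<\eta\}.$$
*If $S_1,\dots,S_m\subseteq N$ are disjoint, and each is at distance more than $2t$ from the rest of $N$, then $n(t)\ge\sum_ky(\delta(S_k^t))$. In particular, $n(t)\ge y(\delta(N^t))$.*

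*Proof.* On each edge, $c(\cdot,N)$ is piecewise linear with slopes $\pm1$. This gives the identity. Every edge of $\delta(S_k^t)$ contains a point at distance exactly $t$ from $S_k$. That point is farther than $t$ from $N\setminus S_k$, so it is counted in $n(t)$ and belongs to only one $k$. ∎

**Layered functions.** Let $D\ge16$ be a power of 2. A *layered function* is a finite sum $G=\sum_sG_s$, indexed by integers, of nondecreasing set functions on $X$ such that $G_s(\emptyset)=0$ and
$$G_s(S)\in\{0\}\cup[D^s,D^{s+2}]\quad\text{for all }S.$$
A *certificate* consists of edge weights $y_s\ge0$ with $y_s(\delta(S))\ge G_s(S)$ for all $s$ and all $S\subseteq X$. Its value is $Y=\sum_sc(y_s)$. Certificates are used only in the analysis.

**Scales and growth.** Put
$$A=2^{13},\qquad \rho_i=A^i\ \ (i\in\mathbb Z),\qquad b=3\log D,\qquad \varepsilon_i=\rho_i/(32b).$$
For $p\in\Gamma$, let $B(p,t)=\{u\in V:c(p,u)\le t\}$. Let $\Lambda(p,t)=G(B(p,t))$ if $r\notin B(p,t)$, and $\Lambda(p,t)=\infty$ otherwise. Let $\tau(p,L)$ be the least $t\ge0$ with $\Lambda(p,t)\ge L$. Define
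$$\ell_i(p)=\lfloor\log\Lambda(p,\rho_i)\rfloor,\qquad \Delta_i(p)=\min\{b,\ \ell_{i+1}(p)-\ell_i(p)\},\qquad \gamma_i(p)=\sum_{m\ge0}2^{-m}\Delta_{i+m}(p).$$
Here $\ell_i$ may be $\pm\infty$, and the difference of two equal values is 0. Note that $\gamma_i=\Delta_i+\gamma_{i+1}/2$ and $\gamma_i\le2b$.

**Lemma 2.** *If $c(p,p')\le\rho_i/2$, then $\gamma_i(p)\le7\gamma_{i-1}(p')$.*

*Proof.* For $k\ge i$, inclusion of balls gives $\ell_{k-1}(p')\le\ell_k(p)\le\ell_{k+1}(p)\le\ell_{k+2}(p')$. Hence $\Delta_k(p)\le(\Delta_{k-1}+\Delta_k+\Delta_{k+1})(p')$. Summing gives $\gamma_i(p)\le(\gamma_{i-1}+\gamma_i+\gamma_{i+1})(p')\le7\gamma_{i-1}(p')$. ∎

A node $v\in X$ is *quiet* at stage $i$ if $\gamma_{i+1}(v)<1/2$, and *busy* otherwise. A quiet node has $\ell_{i+1}(v)=\ell_{i+2}(v)=\ell_{i+3}(v)$, and we call this value its *level*. A node that is quiet at two consecutive stages has the same level at both. A node of level $-\infty$ was quiet at all earlier stages.

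A busy node has $c(v,r)>\rho_{i+1}$. By Lemma 2 at index $i+1$,
$$\gamma_{i-1}(p)\ge1/28\quad\text{if $p$ is within $\rho_{i+1}/2$ of a node that is busy at stage $i$.}\tag{1}$$

## 3 The Algorithms

Section 3.1 gives a routing algorithm for layered functions. Section 3.2 uses it to solve the MSSBB problem, and Section 3.3 gives the lower bound.

### 3.1 The Layered Problem

Each node $v$ has a *position* $z_i(v)$ at stage $i$. Its move from $z_i(v)$ to $z_{i+1}(v)$ is its *hop $i$*, and we associate the ball $B(v,\varepsilon_i)$ with this hop. If $\mathcal B$ is the family of balls of the hops using a link $\lambda$, the *charge* of $\lambda$ is
$$\chi(\lambda)=\min\Big\{G\big(\textstyle\bigcup\mathcal B\big),\ D^2\max_{B\in\mathcal B}G(B)\Big\}.$$
Our goal is to make $\sum_\lambda c(\lambda)\chi(\lambda)$ equal to $O(bY)$ in expectation.

Quiet nodes will ride along tours, which are paid for once, however many stages use them. Busy nodes will go to a hub when there is enough weight nearby to pay for it, and will be clustered at random otherwise. Tours, centers and hubs are all built deterministically.

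**Tours.** For each finite level $\ell$ that occurs, start with $N_\ell=\{r\}$ and scan $X$ in nondecreasing order of $\tau(x,2^\ell)$. Add $x$ if its distance from the current set exceeds $4\tau(x,2^\ell)$. Then every $x$ is within $4\tau(x,2^\ell)$ of $N_\ell$. Also, every $x\in N_\ell$ is farther than $4\tau(x,2^\ell)$ from all other members.

Take a tour of $N_\ell$ that starts and ends at $r$, and whose length $L_\ell$ is at most twice that of a minimum spanning tree of $N_\ell$. Its nodes are called *stops*. Parametrize the tour by length. An *$i$-interval* is a set $[m\rho_i,(m+1)\rho_i)$ with $m$ an integer. The *$i$-checkpoint* of a stop is the first stop in its $i$-interval.

**Centers.** Scan the nodes that are busy at stage $i$ in nonincreasing order of $W_i(v)=\Lambda(v,\rho_i)$. Make a node a *center* if it is farther than $6\rho_i$ from all earlier centers. Let $C_i$ be the set of centers. Every busy $v$ has a center $a$ within $6\rho_i$ with $W_i(a)\ge W_i(v)$, so
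$$M_i(v):=\sum_{a\in C_i\cap B(v,30\rho_i)}W_i(a)\ \ge\ \Lambda(v,\rho_i).$$

**Hubs.** A busy node $v$ is *heavy* if
$$M_i(v)\ge2^{\lceil\gamma_i(v)\rceil}\Lambda(v,\rho_{i+1})\qquad\text{or}\qquad M_i(v)\ge D^3\Lambda(v,\varepsilon_i),\tag{2}$$
and *light* otherwise. Scan the heavy nodes in nonincreasing order of $M_i$. Make a node a *hub* if it is farther than $60\rho_i$ from all earlier hubs.

For a light node $v$ and any integer $g\ge\max\{1,\gamma_i(v)\}$, we have
$$0<\Lambda(v,\rho_i)<D^3\Lambda(v,\varepsilon_i)\qquad\text{and}\qquad M_i(v)\le2^{3g}\Lambda(v,\rho_i).\tag{3}$$
The first part holds because the second test in (2) fails. If $\Delta_i(v)=b$, the same failure gives the second part, since $D^3=2^b\le2^g$. Otherwise $\Lambda(v,\rho_{i+1})\le2^{g+1}\Lambda(v,\rho_i)$, and we use the failure of the first test.

**The stages.** The *state* of a node at a stage consists of its position and its type. The type is "quiet at level $\ell$", "heavy", or "light at rate $g$".

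Start at a stage $i_0$ for which $\rho_{i_0+b}$ is below the smallest distance, and put $z_{i_0}(v)=v$. Every node is then quiet, since $\gamma_{i_0+1}(v)\le2^{1-b}\cdot2b<1/2$. If its level $\ell$ is finite, then $\tau(v,2^\ell)=0$, so $v$ is a stop of $N_\ell$ and is its own checkpoint. At each later stage $i$, a node $v$ moves from $z=z_{i-1}(v)$ as follows.

**R1.** Suppose $v$ is quiet at level $\ell$. If $\ell=-\infty$ it stays at $v$, and if $\ell=\infty$ it goes to $r$. If $\ell$ is finite and $v$ was quiet at stage $i-1$, it *rides* backward along the tour of $N_\ell$ to the $i$-checkpoint of $z$. Otherwise it goes to the $i$-checkpoint of the stop of $N_\ell$ nearest to $z$.

**R2.** If $v$ is heavy, it goes to the hub in $B(z,65\rho_i)$ with the largest $M_i$.

**R3.** Light nodes that had the same state at stage $i-1$ receive a common *rate* $g$. It is the least power of 2 that is at least 1 and at least all their values of $\gamma_i$. Each center $a$ draws a fresh independent exponential variable $\xi_a$ of mean 1. A light node $v$ of rate $g$ goes to the center $a\in B(v,20\rho_i)$ with $W_i(a)>0$ that minimizes
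$$\xi_a\,2^{g\,c(v,a)/\rho_i}/W_i(a).$$

We stop when $\rho_i$ exceeds the diameter, at which point all nodes are at $r$. Each edge of each tour is one link, shared by the rides of all stages. Every other move uses a *direct link*. There is one direct link for each stage and each pair of consecutive states that occurs.

**Lemma 3.** *The moves are well defined, and the following hold.*

*(a) If $v$ is busy at stage $i$, then $c(v,z_i(v))\le70\rho_i$. If it is quiet, then $c(v,z_i(v))\le5\rho_{i+1}$. If it is heavy, then $M_i(z_i(v))\ge M_i(v)$.*

*(b) Hop $i$ of $v$ has length at most $6\rho_{i+2}$, and is empty if $c(v,r)\le\rho_{i+1}$.*

*(c) The nodes of one state reach at most one heavy state and at most one quiet state at the next stage.*

*(d) Let $v$ be light at stage $i$ with rate $g$. Then $g\le4b$, and $g\le28\gamma_{i-1}(p)$ whenever $c(p,v)\le\rho_i/4$. If $v$ was quiet at stage $i-1$, then $g=1$.*

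*Proof.* (a) By induction, $c(v,z)\le5\rho_i$. A heavy $v$ has a hub $h$ within $60\rho_i$ with $M_i(h)\ge M_i(v)$, and this hub is available in R2. A light $v$ has an available center by (3). A ride has length at most $\rho_i$. A node joining a tour has a stop within $4\rho_{i+1}$, so its new position is within $4\rho_{i+1}+11\rho_i$ of $v$. At level $\infty$ we have $c(v,r)\le\rho_{i+1}$.

(b) The length bound follows from (a). If $c(v,r)\le\rho_{i+1}$, then $v$ is quiet at level $\infty$ from stage $i$ on.

(c) A heavy destination depends only on the old position. A quiet destination depends only on the old state and the new level. If the old state is quiet, the level is unchanged. If $v,v'$ share a busy state at stage $i$ and are both quiet at stage $i+1$, then $\ell_{i+2}(v)\le\ell_{i+3}(v')=\ell_{i+2}(v')$. By symmetry their levels agree.

(d) If $g=1$, use (1). Otherwise some $v'$ with the same previous state as $v$ has $\gamma_i(v')>g/2\ge1$. So $g\le4b$, and that state was busy. Hence $c(v,v')\le140\rho_{i-1}\le\rho_i/4$, and Lemma 2 gives $g\le14\gamma_{i-1}(p)$. ∎

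**Lemma 4.** *Condition on the stages before $i$. Let $Q$ be a set of nodes that are light at stage $i$ with the same rate $g$. If $Q$ has diameter at most $\kappa\rho_i$, where $\kappa\le10$, then its nodes choose at most $2\cdot4^{g\kappa}$ distinct centers in expectation.*

*Proof.* Fix $x\in Q$ and put $\psi_a=W_i(a)2^{-g\,c(x,a)/\rho_i}$. Only centers in $B(x,30\rho_i)$ can be chosen. Call a center *inner* if it has positive weight and lies in $B(x,10\rho_i)$. Inner centers are available to all of $Q$, and their total $\psi$-weight $Z$ is at least $2^{-6g}\Lambda(x,\rho_i)$. By (3), the other candidates have total $\psi$-weight at most $2^{-10g}M_i(x)\le Z$.

Let $K=4^{g\kappa}$. If some node of $Q$ chooses $a$, then $\xi_a/(K\psi_a)\le\xi_{a'}/\psi_{a'}$ for all inner $a'\ne a$. The probability of this is
$$\frac{K\psi_a}{K\psi_a+\sum_{\text{inner }a'\ne a}\psi_{a'}}\le\frac{K\psi_a}{Z}.$$
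Summing over the candidates gives at most $2K$. ∎

We now fix a certificate of value $Y$, and first pay for the tours.

**Lemma 5.** $\sum_\ell2^\ell L_\ell=O(bY)$.

*Proof.* Define
$$y^{(\ell)}=\sum_{s:\,D^{s+3}\ge2^\ell}\min\{1,2^\ell/D^s\}\,y_s.$$
Over all $\ell$, the coefficients of $y_s$ sum to at most $b+2$. So $\sum_\ell c(y^{(\ell)})\le(b+2)Y$.

If $G(S)\ge2^\ell$, then $y^{(\ell)}(\delta(S))\ge2^{\ell-1}$. This is immediate when a layer with $D^s\ge2^\ell$ is positive on $S$. Otherwise it holds because the omitted layers contribute at most $2\cdot2^\ell/D$ to $G(S)$.

For $t>0$, join two stops of $N_\ell$ when their distance is at most $t$, and consider the components that do not contain $r$. The integral of their number over $t$ is the length of a minimum spanning tree. Call such a component *ripe* if it contains a stop $x$ with $\tau(x,2^\ell)\le t/2$. Let $k(t)$ be the number of ripe components.

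By the separation of the stops, an unripe component is a singleton $\{x\}$ with $t<2\tau(x,2^\ell)$. The same singleton is a ripe component for $2\tau(x,2^\ell)\le t\le4\tau(x,2^\ell)$. Therefore
$$L_\ell\le4\int_0^\infty k(t)\,dt=8\int_0^\infty k(2t)\,dt.$$
If $S$ is ripe at threshold $2t$, then $r\notin S^t$ and $G(S^t)\ge2^\ell$. Lemma 1 gives $2^{\ell-1}\int k(2t)\,dt\le c(y^{(\ell)})$. Thus $2^\ell L_\ell\le16\,c(y^{(\ell)})$. ∎

To pay for the busy nodes, we give each stage a share of the certificate. Define the measure $\nu_i$ on $\Gamma$ by
$$d\nu_i(p)=\sum_s\mathbf 1[\Lambda(p,\rho_{i+1})\ge D^s]\ \min\Big\{1,\frac{\tau(p,D^{s+8})}{\rho_i}\Big\}\ d\mu_{y_s}(p).$$
Thus layer $s$ starts to pay when the balls around $p$ reach value $D^s$. Its share decays geometrically once they reach $D^{s+8}$.

**Lemma 6.** *(a) $\sum_i\int\gamma_{i-1}\,d\nu_i\le16bY$.*

*(b) Let $S\subseteq B(x,21\rho_i)$, where $x$ is busy at stage $i$, and let $G(S)>0$. Let $0<\eta\le\rho_i$, $0<\theta\le1$ and $U=\{p:c(p,S)<\eta\}$. If $\Lambda(p,\theta\rho_i)\le D^3G(S)$ for all $p\in U$, then $\nu_i(U)\ge\theta\eta\,G(S)/2$.*

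*Proof.* (a) Fix $s$ and a point $p\notin V$, and sum the coefficient of $d\mu_{y_s}(p)$ over $i$. Indices with $\rho_i\ge\tau(p,D^{s+8})$ contribute at most $4b$, by a geometric series. The other contributing indices, if any, form a finite interval $[i_1,i_2]$ with $\Lambda(p,\rho_{i_1+1})\ge D^s$ and $\Lambda(p,\rho_{i_2})<D^{s+8}$. Hence $\sum_{k=i_1+1}^{i_2-1}\Delta_k(p)\le8\log D\le3b$. The recurrence for $\gamma$ gives
$$\sum_{i=i_1}^{i_2}\gamma_{i-1}(p)\le2\sum_{k=i_1-1}^{i_2-1}\Delta_k(p)+\gamma_{i_2}(p)\le12b.$$

(b) Let $\bar s$ be the highest layer that is positive on $S$. The layers below $\bar s-2$ contribute at most $2D^{\bar s-1}\le G(S)/2$. Take any $s\ge\bar s-2$ with $G_s(S)>0$. Then $D^s\le G(S)<D^{s+5}$.

For $p\in U$ we have $S\subseteq B(p,\rho_{i+1})$ and $\Lambda(p,\theta\rho_i)<D^{s+8}$. So the coefficient of $\mu_{y_s}$ in $\nu_i$ is at least $\theta$ on $U$. For $t<\eta$, the set $S^t$ contains $S$ and avoids $r$. Lemma 1 therefore gives $\mu_{y_s}(U)\ge\eta G_s(S)$. Now sum over these $s$. ∎

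**Lemma 7.** $\sum_i\rho_i\sum_{\text{hubs }h\text{ of stage }i}M_i(h)=O(bY)$.

*Proof.* Let $a\in C_i$ have $W_i(a)>0$. Put $t_m=(3-2^{1-m})\rho_i$, and let $m\ge0$ be the first index with $\Lambda(a,t_{m+1})\le4\Lambda(a,t_m)$. It exists because $\Lambda(a,3\rho_i)$ is finite. The set $S=B(a,t_m)$ has $G(S)\ge4^mW_i(a)$.

Apply Lemma 6(b) with $\theta=2^{-m-1}$ and $\eta=\theta\rho_i$. Its hypothesis holds because $B(p,\theta\rho_i)\subseteq B(a,t_{m+1})$ for $p\in U$. We obtain $\nu_i(U)\ge\rho_iW_i(a)/8$.

Since $U$ lies within $3\rho_i$ of $a$, the sets $U$ of different centers are disjoint. By (1) and Lemma 6(a), $\sum_i\rho_i\sum_{a\in C_i}W_i(a)=O(bY)$. Finally, each center is counted in $M_i(h)$ for at most one hub $h$. ∎

**Theorem 1.** *For a layered function with a certificate of value $Y$, steps R1–R3 bring every node to $r$, and*
$$\mathbf E\Big[\sum_\lambda c(\lambda)\chi(\lambda)\Big]=O(Y\log D).$$

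*Proof.* A direct link leaving a state of stage $i$ has length $O(\rho_i)$. We consider four kinds of links.

*(i) Tour edges.* Among the hops that ride on a given edge of the tour of $N_\ell$, let hop $i$ of node $v$ have the largest index. By Lemma 3(a), the balls of all these hops lie in $B(v,\rho_{i+2})$. So the charge is below $2^{\ell+1}$, and Lemma 5 bounds the total by $O(bY)$.

*(ii) Direct links leaving quiet states.* At level $-\infty$ the charge is 0, and at level $\infty$ there is no such link. Consider a state of stage $i$ and finite level $\ell$ that contains a node $v$ that is busy at stage $i+1$. Its nodes form a set of diameter at most $10\rho_{i+1}$. By Lemma 3(c,d) and Lemma 4, an expected $O(1)$ direct links leave it. Each has charge at most $\Lambda(v,\rho_{i+2})<2^{\ell+1}$.

Spread this cost of $O(2^\ell\rho_i)$ over the $i$-interval of the checkpoint $z_i(v)$. The interval lies in $[0,L_\ell]$, because $z_i(v)$ is farther than $\rho_i$ from $r$. Different states of the same stage and level have disjoint intervals.

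Suppose a point of the tour is charged at stages $i<i'$, through nodes $v$ and $v'$. The two intervals are nested, so $c(v,v')\le\rho_{i'+2}/2$. Hence
$$\ell=\ell_{i+1}(v)\le\ell_{i'+2}(v)\le\ell_{i'+3}(v')=\ell,$$
and $\Delta_k(v)=0$ for $i+1\le k\le i'+1$. Since $v$ is busy at stage $i+1$ and $v'$ is quiet at stage $i'$, Lemma 2 gives
$$2^{i'-i}/2\le2^{i'-i}\gamma_{i+2}(v)=\gamma_{i'+2}(v)\le7\gamma_{i'+1}(v')<7/2.$$
Thus $i'-i\le2$, and each point is charged at most three times. The total is $O(bY)$ by Lemma 5.

*(iii) Links leaving heavy states.* Condition on the stages up to $i$. Let $Q$ be the set of heavy nodes at hub $h$. It has diameter at most $140\rho_i$. Let $g$ be the rate of those nodes of $Q$ that are light at stage $i+1$, with $g=0$ if there are none. By Lemmas 3(c) and 4, the expected number of links leaving the state is at most
$$2+2\cdot4^{140g/A}\le4\cdot2^{g/28}.$$

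Suppose some $v\in Q$ passes the first test in (2). Then every such link has charge at most $\Lambda(v,\rho_{i+1})\le2^{-\gamma_i(v)}M_i(h)$, and $g\le28\gamma_i(v)$ by Lemma 3(d). Otherwise all of $Q$ passes the second test. Then every charge is at most $D^2\cdot M_i(h)/D^3$, and $2^{g/28}\le D$ because $g\le4b$. In both cases the expected cost is $O(\rho_iM_i(h))$, and Lemma 7 applies.

*(iv) Links leaving light states.* Let such a link of stage $i$ be used by the node set $Q$, of rate $g$. Put $S=\bigcup_{v\in Q}B(v,\varepsilon_i)$ and $\eta=\rho_i/(8g)\ge\varepsilon_i$. Every point $p$ of $U=\{p:c(p,S)<\eta\}$ is within $\rho_i/(4g)$ of some $v\in Q$. By (3),
$$\Lambda(p,\rho_i/2)\le\Lambda(v,\rho_i)<D^3G(S).$$
Lemma 6(b) with $\theta=1/2$ gives $\rho_iG(S)\le32g\,\nu_i(U)$.

Let $P_g(p)$ be the set of light nodes of rate $g$ within $\rho_i/(4g)$ of $p$. Let $n_g(p)$ be the number of links that they use in hop $i$. The cost of the stage is then
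$$O\Big(\int\sum_gg\,n_g(p)\,d\nu_i(p)\Big).$$

Condition on the stages before $i$, which fixes $P_g(p)$. By Lemma 4, its nodes occupy at most 4 states at stage $i$ in expectation. Now condition on stage $i$ as well, and take the nodes of $P_g(p)$ in one of these states. They reach at most two states that are not light. Those that remain light have a common new rate $g'\le28\gamma_i(v)\le28g$, where $v$ is any one of them. Lemma 4 with $\kappa=1/(2gA)$ shows that they reach at most 4 states in expectation. Hence $\mathbf E[n_g(p)]\le24$.

By Lemma 3(d), $n_g(p)=0$ unless $g\le28\gamma_{i-1}(p)$. Rates are powers of 2, so the expected cost of the stage is $O(\int\gamma_{i-1}\,d\nu_i)$. Lemma 6(a) completes the proof. ∎

The algorithm has polynomially many stages, and it evaluates $G$ only on balls around nodes. Finding the minimum in R3 up to a factor 2 changes only the constant in Lemma 4, so finite precision suffices.

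### 3.2 The MSSBB Problem

Let $F$ be admissible, and let $D$ be the least power of 2 with $D\ge16d$. Write $f_j(t)$ for the value of $F$ on $t$ units of class $j$ alone. For a vector $x$ and a set $J$ of classes, let $x[J]$ be $x$ with the entries outside $J$ set to zero. Let $T$ be the least power of 2 that is at least 1 and at least the total demand. The algorithm is as follows.

**M1.** For each class $j$ and integer $s$, let the *price* $\pi_s^j$ be
$$\max_{t\in\{1,2,4,\dots,T\}}\frac{\max\{0,\ f_j(t)-D^s\}}{t},$$
rounded up to an integer power of 2. A zero stays zero.

**M2.** Let $J_s=\{j:\pi_{s-1}^j>\pi_{s+1}^j\}$ be the set of classes whose price drops at $s$. Put $F_s(S)=F(w(S)[J_s])$ and
$$G_s(S)=\begin{cases}\min\{F_s(S),D^{s+2}\}&\text{if }F_s(S)\ge D^s,\\0&\text{otherwise.}\end{cases}$$

**M3.** Run R1–R3 on $G=\sum_sG_s$, and turn the walks into paths.

Prices are nonincreasing in $s$, and they vanish once $D^s\ge f_j(T)$. Before rounding they lie between $f_j(1)-D^s$ and $f_j(1)$, so after rounding they are constant for all small $s$. Thus $J_s$ is nonempty only in a range of polynomial length, and $G$ is a layered function.

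Put $q_s=\pi_s[J_s]$ and $q_s'=\pi_{s-1}[J_s]\ge q_s$. Part (b) of the next lemma is the only place where concavity is used.

**Lemma 8.** *For all integers $s$ and $k$:*

*(a) $f_j(t)\le D^s+2\pi_s^jt$ for all integers $0\le t\le T$.*

*(b) If $x\in\mathbb R_+^d$ and $F(x)\le D^s$, then $\pi_s\cdot x\le2F(x)$.*

*(c) $\pi_k\le\sum_{s\ge k}q_s$ and $\sum_{s>k}q_s'\le4\pi_k$, coordinatewise.*

*Proof.* (a) For $t\ge1$, round $t$ up to a power of 2 and use M1.

(b) Fix $j$ with $\pi_s^jx^j>0$, and let $t$ attain the maximum in M1. Then $f_j(t)>D^s\ge f_j(x^j)$, so $t>x^j$. The function $\phi(u)=F(x^1,\dots,x^{j-1},u,0,\dots,0)$ is concave, with $\phi(t)\ge f_j(t)$ and $\phi(x^j)\le D^s$. Therefore
$$\frac{\phi(x^j)-\phi(0)}{x^j}\ge\frac{\phi(t)-\phi(x^j)}{t-x^j}\ge\frac{f_j(t)-D^s}{t}\ge\frac{\pi_s^j}2.$$
The increments $\phi(x^j)-\phi(0)$, taken over all $j$, are nonnegative and sum to $F(x)$.

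(c) If $\pi_k^j>0$, then the last $s\ge k$ with $\pi_s^j=\pi_k^j$ has $j\in J_s$. This gives the first inequality. For the second, take the indices $s>k$ of one parity with $j\in J_s$. Their prices $\pi_{s-1}^j$ are distinct powers of 2, none above $\pi_k^j$. ∎

Fix a divisible solution with loads $x_e$ and cost $C^*=\sum_ec_eF(x_e)$. Call $e$ *thin* for $s$ if $F(x_e)\le D^{s-1}$, and *thick* otherwise. Define
$$\hat y_s(e)=\begin{cases}q_s'\cdot x_e&\text{if $e$ is thin for $s$,}\\ \min\{F(x_e),D^{s+2}\}&\text{if $e$ is thick for $s$.}\end{cases}$$

**Lemma 9.** *We have $\sum_sc(\hat y_s)\le13C^*$, and the weights $8\hat y_s$ form a certificate for $G$.*

*Proof.* If $F(x_e)=0$, then every $\hat y_s(e)$ is zero by Lemma 8(b). Otherwise let $D^{k-1}<F(x_e)\le D^k$. By Lemma 8(b,c), the indices $s>k$ contribute at most $4\pi_k\cdot x_e\le8F(x_e)$ to $\sum_s\hat y_s(e)$. The indices $k-2,k-1,k$ contribute at most $3F(x_e)$. The rest contribute at most $2D^{k-1}\le2F(x_e)$. This proves the first claim.

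Now let $G_s(S)>0$. If some $e\in\delta(S)$ has $F(x_e)\ge D^{s+2}$, then already $\hat y_s(e)\ge G_s(S)$. Assume there is no such edge. We have $w(S)\le\sum_{e\in\delta(S)}x_e$. Let $J$ consist of the classes $j\in J_s$ of which the thick edges of $\delta(S)$ carry at least $w(S)^j/2$. By monotonicity and subadditivity,
$$F(w(S)[J])\le2\sum_{\text{thick }e\in\delta(S)}\hat y_s(e).$$
For the other classes, Lemma 8(a) at index $s-1$ gives
$$\sum_{j\in J_s\setminus J}f_j(w(S)^j)\le dD^{s-1}+4\sum_{\text{thin }e\in\delta(S)}\hat y_s(e).$$
Hence $F_s(S)\le D^s/2+4\hat y_s(\delta(S))$. Since $F_s(S)\ge D^s$, we get $G_s(S)\le F_s(S)\le8\hat y_s(\delta(S))$. ∎

Let $R_s(v)$ be the least $t$ such that $B(v,t)$ contains $r$ or has $G_s(B(v,t))>0$. The next lemma shows that the divisible solution can pay a linear rent for $v$ over this distance.

**Lemma 10.** $\sum_v(q_s\cdot w_v)R_s(v)\le4\,c(\hat y_s)$ *for every $s$.*

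*Proof.* Give each unit of class $j$ the weight $q_s^j$. From every flow path of $v$ in the divisible solution, keep only the points reached after travelling less than $R_s(v)/2$. These paths have length at least $c(v,r)\ge R_s(v)$. So the integral over $\Gamma$ of the kept weight is half the sum in the statement.

Consider an interior point of an edge $e$. The kept weight there is at most $q_s\cdot x_e$. Among the nodes that contribute to it, let $v$ have the largest $R_s(v)$. All contributors lie in a ball $B$ around $v$ of radius less than $R_s(v)$. So $F_s(B)<D^s$, and Lemma 8(b), applied to $w(B)[J_s]$, gives $q_s\cdot w(B)\le2D^s$. The kept weight is therefore at most $\min\{q_s\cdot x_e,\,2D^s\}$.

This minimum is at most $2\hat y_s(e)$. That is clear if $e$ is thin or $F(x_e)>D^s$, and it follows from Lemma 8(b) in the remaining case. Integrating over $\Gamma$ proves the lemma. ∎

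For a nonempty hop $i$ of $v$, the ball $B(v,\varepsilon_i)$ avoids $r$ by Lemma 3(b). Define
$$\mathrm{rent}_i(v)=\sum_{s:\ \varepsilon_i<R_s(v)}q_s\cdot w_v.$$
This sum runs over the layers that vanish on $B(v,\varepsilon_i)$.

**Lemma 11.** *If a link $\lambda$ is used by the node set $Q$, then*
$$F(w(Q))\le2\chi(\lambda)+4\sum_{\text{hops }(v,i)\text{ using }\lambda}\mathrm{rent}_i(v).$$

*Proof.* Put $x=w(Q)$. Let $S\supseteq Q$ be the union of the balls of these hops, and let $R$ be the sum of their rents.

Suppose first that $G$ vanishes on each of the balls. Then $\pi_s\cdot x\le R$ for every $s$, by Lemma 8(c). Lemma 8(a) gives $F(x)\le dD^s+2R$, and we let $s\to-\infty$.

Otherwise let $s$ be the highest layer that is positive on one of the balls. Then $\pi_{s+1}\cdot x\le R$ by Lemma 8(c). Also $D^s\le G_s(S)\le\chi(\lambda)$, because $G_s(S)\le D^{s+2}$ and some ball has value at least $D^s$. Split the classes into three groups.

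- If $j\notin J_s$, then $\pi_{s-1}^j=\pi_{s+1}^j$, so $f_j(x^j)\le D^{s-1}+2\pi_{s+1}^jx^j$.
- If $j\in J_s$ and $f_j(x^j)>2D^{s+1}$, then $f_j(x^j)\le4\pi_{s+1}^jx^j$ by Lemma 8(a).
- The remaining classes form a set $J\subseteq J_s$ with $F(x[J])\le2dD^{s+1}\le D^{s+2}$ and $F(x[J])\le F_s(S)$. Hence $F(x[J])\le G_s(S)$.

By subadditivity, $F(x)\le dD^{s-1}+G_s(S)+4\pi_{s+1}\cdot x\le2\chi(\lambda)+4R$. ∎

**Theorem 2.** *Let $F$ be admissible and given by a value oracle. In randomized polynomial time, steps M1–M3 find one path to $r$ for each node, at expected cost $O(\log d)$ times the divisible optimum. The oracle is queried only at integer vectors.*

*Proof.* Multiply the bound of Lemma 11 by $c(\lambda)$ and sum over all links. By Theorem 1 and Lemma 9, the charges contribute $O(bC^*)$ in expectation.

By Lemma 3(b), the hops $i$ of $v$ with $\varepsilon_i<R_s(v)$ have total length $O(bR_s(v))$. By Lemmas 9 and 10, the rents therefore contribute
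$$O(b)\sum_s\sum_v(q_s\cdot w_v)R_s(v)=O(bC^*).$$
Finally, $b=O(\log d)$, and the divisible solution was arbitrary. ∎

We now return to cables. Suppose that type $k$ costs $\sigma_k$ per unit length, and that a unit of class $j$ fills a fraction $1/u_k^j$ of one such cable. The value $u_k^j=0$ means that type $k$ cannot carry class $j$. Every class is carried by some type. Any number of cables may be installed on an edge, and the load of the edge may be distributed among them.

**Corollary 1.** *For any such list of cable types, the indivisible optimum is $O(\log d)$ times the divisible optimum. An indivisible solution of expected cost $O(\log^2d)$ times the divisible optimum can be found in polynomial time.*

*Proof.* Let $\Phi(x)$ be the least cost of cables that carry $x$. Consider the program
$$\min\ \sum_k\sigma_k\alpha_k+\sum_{j,k}x^j\frac{\sigma_k}{u_k^j}\beta_{jk}\qquad\text{subject to}\quad0\le\beta_{jk}\le\alpha_k,\quad\sum_k\beta_{jk}=1\ \text{ whenever }x^j>0,$$
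where $\alpha\ge0$, and $\beta_{jk}$ exists only if $u_k^j>0$. Let $F_{\mathbb Z}(x)$ and $F_{\mathbb R}(x)$ be its integer and fractional values. Rounding up cable counts gives $\Phi\le F_{\mathbb Z}$. Selecting the types used by a cheapest installation gives $F_{\mathbb R}\le F_{\mathbb Z}\le2\Phi$.

Both functions are admissible. They are nondecreasing and vanish at 0. For subadditivity, add the two vectors $\alpha$ and use, for each class, the cheaper of the available rows of $\beta$. For $x^j>0$, each is a minimum of affine functions of $x^j$, and monotonicity extends concavity to $x^j=0$. Theorem 2 applied to $F_{\mathbb Z}$ gives the first claim.

For the second, apply Theorem 2 to $F_{\mathbb R}$, which is computed by linear programming. Then round the program on each edge by filtering [17]. Let type $k$ cover class $j$ if $\sigma_k/u_k^j$ is at most twice its average under row $j$ of $\beta$. Then $2\alpha$ is a fractional cover of the classes present. The greedy cover costs at most $1+\ln d$ times any fractional cover [5]. Assigning each class to a chosen type that covers it, and rounding up the cable counts, costs at most $2(1+\ln d)F_{\mathbb R}(x)$. ∎

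**Corollary 2.** *Suppose that an edge used by a set $Q$ of terminals costs $c_eH(Q)$, where $H$ is monotone and submodular, $H(\emptyset)=0$, and $H$ is given by a value oracle. Suppose also that the terminals come partitioned into $d$ types, and that $H(Q)$ depends only on how many terminals of each type $Q$ contains. Then the single-sink routing problem has a randomized $O(\log d)$-approximation.*

*Proof.* Give each terminal one unit of the class of its type. Define $F$ on $\mathbb Z_+^d$ from $H$, capping each count at the size of its type. Its unit increments are nonnegative and nonincreasing in every coordinate. Extend $F$ to $\mathbb R_+^d$ by multilinear interpolation on unit cubes. The right partial derivatives of the extension have the same two properties, so it is admissible. ∎

With a single type, Corollary 2 gives a constant ratio for unit-demand SSBB. With one type per terminal, it gives the logarithmic ratio of [13].

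### 3.3 The Lower Bound

We adapt the diamond graph argument of Imase and Waxman [14]. Using one bit per level keeps the number of classes small.

**Theorem 3.** *For every $L\ge1$ there is an instance with $d=2^L$ classes and the admissible cost $F(x)=|\{j:x^j>0\}|$ in which the indivisible optimum is at least $(L-1)/4$ times the divisible optimum. The same gap occurs in the cable model of Corollary 1.*

*Proof.* Let $H_0$ be an edge of length 1 with one end at $r$. Obtain $H_h$ from $H_{h-1}$ by replacing each edge with two parallel paths, called its sides 0 and 1. Each side consists of two edges of half the length. The network is $H_L$.

For $\beta\in\{0,1\}^L$, let $P_\beta$ be the path between the two original nodes that takes side $\beta_h$ in every replacement of round $h$. Class $\beta$ has unit demand at each node of $P_\beta$ other than $r$. Routing each class along its own path costs $d$ in total.

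Fix a single-path routing, and choose $\beta$ uniformly at random. For $1\le h<L$, the path $P_\beta$ contains $2^{h-1}$ nodes created in round $h$, and they are determined by $\beta_1,\dots,\beta_h$. Each such node $v$ has two incident edges in $H_h$. Both are followed by $P_\beta$, and different nodes $v$ have different edges.

The route of $v$ must cross the subgraph that replaces one of these two edges from end to end. In doing so it travels a distance of at least $2^{-h}$ within one side. With probability $1/2$, this is the side that $\beta_{h+1}$ rejects. The sides rejected along $P_\beta$, over all rounds, are pairwise edge-disjoint. So the expected length of the edges carrying class $\beta$ is at least
$$\sum_{h=1}^{L-1}2^{h-1}\cdot2^{-h}\cdot\frac12=\frac{L-1}4.$$
Summing over the classes, the routing costs at least $d(L-1)/4$.

For the cable model, give each class its own cable type, of cost 1, with capacity equal to the total demand of that class and capacity zero for the others. ∎

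## References

1. I. Abraham, Y. Bartal and O. Neiman, "Advances in metric embedding theory," in *Proc. STOC*, 2006.
2. B. Awerbuch and Y. Azar, "Buy-at-bulk network design," in *Proc. FOCS*, 1997.
3. S. Barman and S. Chawla, "Traffic-redundancy aware network design," in *Proc. SODA*, 2012. arXiv:1110.4150.
4. S. Barman, S. Chawla and S. Umboh, "Network design with coverage costs," in *Proc. APPROX*, 2014. arXiv:1304.3868.
5. V. Chvátal, "A greedy heuristic for the set-covering problem," *Math. of Operations Research*, 4(3), 1979.
6. J. Fakcharoenphol, S. Rao and K. Talwar, "A tight bound on approximating arbitrary metrics by tree metrics," *J. Computer and System Sciences*, 69(3), 2004.
7. A. Goel and I. Post, "One tree suffices: a simultaneous $O(1)$-approximation for single-sink buy-at-bulk," in *Proc. FOCS*, 2010. arXiv:1004.2291.
8. M. Goemans and D. Williamson, "A general approximation technique for constrained forest problems," *SIAM J. on Computing*, 24(2), 1995.
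9. F. Grandoni and T. Rothvoß, "Network design via core detouring for problems without a core," in *Proc. ICALP*, 2010.
10. S. Guha, A. Meyerson and K. Munagala, "A constant factor approximation for the single sink edge installation problems," in *Proc. STOC*, 2001.
11. A. Gupta, A. Kumar and T. Roughgarden, "Simpler and better approximation algorithms for network design," in *Proc. STOC*, 2003.
12. G. Guruganesh, J. Iglesias, R. Ravi and L. Sanità, "Single-sink fractionally subadditive network design," in *Proc. ESA*, 2017. arXiv:1707.01487.
13. A. Hayrapetyan, C. Swamy and É. Tardos, "Network design for information networks," in *Proc. SODA*, 2005.
14. M. Imase and B. Waxman, "Dynamic Steiner tree problem," *SIAM J. on Discrete Math.*, 4(3), 1991.
15. R. Jothi and B. Raghavachari, "Improved approximation algorithms for the single-sink buy-at-bulk network design problems," in *Proc. SWAT*, 2004.
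16. R. Kyng, M. Probst Gutenberg and T. Rieder, "Random-shift revisited: tight approximations for tree embeddings and $\ell_1$-oblivious routings," arXiv:2510.09124, 2025.
17. J.-H. Lin and J. S. Vitter, "$\epsilon$-approximations with minimum packing constraint violation," in *Proc. STOC*, 1992.
18. R. Mettu and C. G. Plaxton, "The online median problem," *SIAM J. on Computing*, 32(3), 2003.
19. G. Miller, R. Peng and S. C. Xu, "Parallel graph decompositions using random shifts," in *Proc. SPAA*, 2013.
20. F. S. Salman, J. Cheriyan, R. Ravi and S. Subramanian, "Approximating the single-sink link-installation problem in network design," *SIAM J. on Optimization*, 11(3), 2000.
21. K. Talwar, "The single-sink buy-at-bulk LP has constant integrality gap," in *Proc. IPCO*, 2002.
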